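# The Sample Complexity of Best-arm Identification on Arbitrary Arm Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the sample complexity of $(\varepsilon,\delta)$-PAC best-arm identification in Gaussian linear bandits whose arms form an arbitrary compact set. At almost every instance it is $\Gamma/\varepsilon+o(1/\varepsilon)$, where $\Gamma$ is the value of an optimal design problem for the Hessian of the support function. The constant is exact at every confidence level, the bounds are uniform in $\delta$, and neither smoothness nor convexity is assumed. We also show that the complexity averaged over a continuous prior is $O(1/\varepsilon)$ on every arm set. We identify this average up to universal constants in general, and exactly for sets without singular curvature and for vertex sets of polytopes.

## 1 Introduction

Best-arm identification in linear bandits [1] asks for a good arm, with error probability at most $\delta$, from as few samples as possible. With finitely many arms, its instance-specific complexity is known in the limit $\delta\to0$ [2, 3, 4].

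Jedra and Proutiere [3] also considered a continuous arm set, the unit sphere. They showed that finding an $\varepsilon$-optimal arm takes of order $\frac{d}{\varepsilon|\mu|}\log(1/\delta)$ samples as $\delta\to0$. They asked what happens on general convex sets, and conjectured that only the local smoothness around the best arm matters.

We answer this question for all compact arm sets, without letting $\delta$ vanish. Let $H_\mu$ be the Hessian of the optimal reward as a function of the parameter $\mu$, which exists almost everywhere. Let $\Gamma(H,\delta)$ be the least expected cost of a randomized non-adaptive experiment whose estimation error $\xi$ satisfies $\frac12\xi^\top H\xi\le1$ with probability $1-\delta$. Our main result (Theorems 1 and 2) is that, at almost every $\mu$, the optimal sample complexity is
$$\frac{\Gamma(H_\mu,\delta)+o(1)}{\varepsilon}\qquad\text{as }\varepsilon\to0.$$
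The matching algorithm is PAC for every $\mu$ and $\varepsilon$, and computes its allocations only once. On the sphere, $\Gamma$ is expressed through a chi-square quantile.

Edges and flat faces of the arm set are invisible at almost every instance, yet they affect the average complexity. We show that they enter through the same function $\Gamma$, applied to the singular part of the Hessian, up to universal constants (Theorem 3). For vertex sets of polytopes we find the exact constant (Theorem 4). These results rest on a stopping rule with a non-asymptotic guarantee. It shows in particular that, on any arm set, a random perturbation of size $\varrho$ reduces the worst-case complexity $d^2/\varepsilon^2$ to $O(d^2/(\varrho\varepsilon))$ at constant confidence (Corollary 1).

**Related work.** Exact constants for $\varepsilon$-optimal identification are known when $\delta\to0$ and finitely many arms can be sampled [5, 6], even with infinitely many answers [7]. Bhat and Amballa [8] give bounds for continuous decision sets. At fixed $\delta$, Katz-Samuels et al. [9] obtain Gaussian-width upper bounds, and Maiti et al. [10] study the minimax complexity, which is of order $\varepsilon^{-2}$. To our knowledge, no exact instance-specific constant at fixed $\delta$ was known, even on the sphere.

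Hessian-weighted designs govern the expected loss at a fixed budget in smooth decision problems [11] and in quadratic bandits [12]. Komiyama et al. [13] show that near-ties determine the Bayesian simple regret of unstructured bandits. Russo and Pacchiano [14] study average sample complexity when the error probability is also averaged over the prior. Here the error is controlled at every instance.

Our proofs borrow several ideas. The lower bound follows the local Bayesian method of Hájek and Le Cam [15]. That optional stopping cannot improve a fixed-width interval for a Gaussian mean goes back to Stein and Wald [16]. Our stopping rule combines verification [17] with a local width as in [9]. The radius used to prove Lemma 3 is a relative of Shen's critical radius [18].

## 2 Model and Objective

The arm set $\mathcal A\subset\mathbb R^d$ is compact, spans $\mathbb R^d$, and has diameter $\kappa>0$. In round $t$, the learner selects $a_t\in\mathcal A$ and observes $\mu^\top a_t$ plus independent $\mathcal N(0,1)$ noise. (A variance $\sigma^2$ multiplies all leading terms by $\sigma^2$.) The learner may randomize. It stops at time $\tau$ and returns $\hat a\in\mathcal A$.

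Let $h(\mu)=\max_{a\in\mathcal A}\mu^\top a$, let $a^\star_\mu$ be a Borel choice of maximizer, and let $\Delta_\mu(a)=h(\mu)-\mu^\top a$.

**Definition 1.** An algorithm is $(\varepsilon,\delta)$-PAC if, under every $\mu\in\mathbb R^d$, it stops almost surely and $\mathbb P_\mu(\Delta_\mu(\hat a)>\varepsilon)\le\delta$. Throughout, $\varepsilon,\delta\in(0,1)$.

**Curvature.** Put $B_\mu(x)=h(\mu+x)-h(\mu)-x^\top a^\star_\mu\ge0$. We call $\mu$ *regular* if $B_\mu(x)=\frac12x^\top H_\mu x+o(|x|^2)$ for some $H_\mu\succeq0$. Since $h$ is Lipschitz, we then have $B_\mu(x)\le C_\mu|x|^2$ for all $x$.

The distributional Hessian of the convex function $h$ is a matrix-valued measure $D^2h=P\,m$. Here $m$ is its trace, and $P(z)\succeq0$ has trace one. The $m$-measures of unit balls are bounded, again because $h$ is Lipschitz. We use two classical theorems.

- *Alexandrov* [19, §6.3–6.4]. Almost every $\mu$ is regular, and $D^2h=H_\mu\,d\mu+P\,m_s$, with $m_s$ singular to Lebesgue measure.
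- *Alberti* [20]. The singular part of the derivative of a map of locally bounded variation has rank one. Applied to $\nabla h$, this says that $P$ has rank one $m_s$-almost everywhere.

**Notation.** We write $|x|$ for the Euclidean norm, $L_\delta=\log(e/\delta)$, and $\varphi_\ell$ for the density of $\mathcal N(0,\ell^2I)$. The vector $g$ is standard Gaussian. The quantile $q_k(\delta)$ is defined by $\mathbb P(\chi^2_k>q_k(\delta))=\delta$. We set $\mathcal U=\{u:|u^\top a|\le1\text{ for all }a\in\mathcal A\}$. The symbols $\lesssim$ and $\asymp$ hide universal constants, and $C_d$ depends only on $d$. The problem is invariant under linear changes of coordinates, so unless stated otherwise we assume $e_1,\dots,e_d\in\mathcal A$.

## 3 Instance-specific sample complexity

### 3.1 Sample complexity lower bound

The *cost* of an information matrix $M\succeq0$ is
$$c(M)=\min\Big\{\sum_an_a:\ \sum_an_a\,aa^\top\succeq M\Big\},$$
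the minimum being over finitely supported weights $n_a\ge0$. The cost is monotone, homogeneous and subadditive, and $c(I)\le d$.

A random matrix $M\succ0$ is *feasible* for $(H,\delta)$ if $\mathbb P(\xi^\top H\xi>2)\le\delta$, where $\xi\sim\mathcal N(0,M^{-1})$ given $M$. Define
$$\Gamma(H,\delta)=\inf\{\mathbb E\,c(M):\ M\text{ is feasible for }(H,\delta)\}.\tag{1}$$

**Theorem 1.** Let $\psi\ge0$ be a bounded Borel function with bounded support, such that $\operatorname{tr}H_\mu$ is bounded on $\{\psi>0\}$. Every $(\varepsilon,\delta)$-PAC algorithm satisfies
$$\varepsilon\int\psi(\mu)\,\mathbb E_\mu[\tau]\,d\mu\ \ge\ \int\psi(\mu)\,\Gamma(H_\mu,\delta)\,d\mu-o(1)L_\delta,$$
where $o(1)\to0$ as $\varepsilon\to0$, uniformly over $\delta$ and over algorithms. Consequently, for fixed $\delta$ and any family of $(\varepsilon,\delta)$-PAC algorithms,
$$\limsup_{\varepsilon\to0}\varepsilon\,\mathbb E_\mu[\tau]\ge\Gamma(H_\mu,\delta)\quad\text{for almost every }\mu.$$

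The constant $\Gamma$ interpolates between two classical design criteria:
$$\Phi(H)=\inf_{M\succ0}c(M)\operatorname{tr}(HM^{-1}),\qquad\Phi_\infty(H)=\inf_{M\succ0}c(M)\lambda_{\max}(HM^{-1}).$$

**Lemma 1.**

(a) $\Gamma$ is homogeneous and nondecreasing in $H$, and convex and nonincreasing in $\delta>0$.

(b) $\frac12q_1(\delta)\Phi_\infty(H)\le\Gamma(H,\delta)\le\frac12q_d(\delta)\Phi_\infty(H)$.

(c) $\Gamma(H,\delta)\le2\Phi(H)+4\Phi_\infty(H)\log(1/\delta)\le4\Phi(H)L_\delta\le4dL_\delta\operatorname{tr}H$. If $\delta\le1/8$, then $\Gamma(H,\delta)\ge\Phi(H)/40$.

(d) If $0<s\le1/4$ and $H'\preceq H+sI$, then $\Gamma(H',(1-s)\delta)\le\Gamma(H,\delta)+C_d(1+\operatorname{tr}H)s^{1/3}L_\delta$.

(e) (Elfving [21]) $\Phi(vv^\top)=\Phi_\infty(vv^\top)=\max_{u\in\mathcal U}(u^\top v)^2$.

Thus $\Gamma\asymp\Phi+\Phi_\infty\log(1/\delta)$ for $\delta\le1/8$, whereas $\Gamma/\log(1/\delta)\to\Phi_\infty$ as $\delta\to0$. The lemma and the theorem are proved in Appendices A and B.

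### 3.2 Least-squares estimator

Given $M\succ0$, Carathéodory's theorem provides optimal weights in $c(M)$ on at most $2d^2$ arms. Pull each of these arms $\lceil n_a\rceil$ times. The least-squares estimator from these fresh samples is Gaussian, with mean $\mu$ and covariance at most $M^{-1}$. Add independent Gaussian noise to make the covariance exactly $M^{-1}$.

We call this routine $\mathrm{Estimate}(M)$. It returns a draw from $\mathcal N(\mu,M^{-1})$ using at most $c(M)+2d^2$ pulls.

### 3.3 Sampling rule

The map $\mu\mapsto H_\mu$ is merely measurable, so a plug-in estimate need not converge. We smooth it at the scale of the estimation error instead.

A pilot phase pulls each $e_i$ exactly $n_0=\lceil\varepsilon^{-1/4}\rceil$ times. This gives $y\sim\mathcal N(\mu,\ell^2I)$ with $\ell=n_0^{-1/2}$. Set
$$\hat H(y)=D^2(\varphi_\ell*h)(y)=\int\varphi_\ell(y-z)P(z)\,m(dz).$$

Fix a parameter $\eta\in(0,1/8]$. Two allocations are computed from $\hat H=\hat H(y)$.

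- Take a symmetric rational matrix $Q$ with $\hat H+\eta I\preceq Q\preceq\hat H+\frac32\eta I$. Draw $M$ from a law that is feasible for $(Q,(1-\eta)\delta)$ and has $\mathbb E\,c(M)\le\Gamma(Q,(1-\eta)\delta)+\eta$. Rationality only serves to make this choice measurable.
- Let $W=W(y)$ minimize $\operatorname{tr}(\hat HW^{-1})$ over the compact set $\mathcal W=\{W\succeq I/(2d):c(W)\le1\}$.

### 3.4 Stopping rule

The algorithm will usually stop after one test on a confidence ellipsoid. For the remaining cases we need a rule that works at every instance. For $\gamma>0$, define the seminorm
$$\|x\|_{\mu,\gamma}=\max_{a,b\in\mathcal A}\frac{x^\top(a-b)}{\gamma+\Delta_\mu(a)+\Delta_\mu(b)}\ \le\ \frac{\kappa|x|}{\gamma}.$$
Since $\max_a(x^\top a-\Delta_\mu(a))=h(\mu+x)-h(\mu)$, it measures the smoothness of $h$ at $\mu$:
$$\|x\|_{\mu,\gamma}\le1\iff h(\mu+x)+h(\mu-x)-2h(\mu)\le\gamma.\tag{2}$$

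**Lemma 2.** (a) For $t\ge1$, $\|x\|_{\mu,t\gamma}\le\|x\|_{\mu,\gamma}\le t\|x\|_{\mu,t\gamma}$.

(b) If $\|z-\mu\|_{\mu,\gamma}\le1/3$, then $\|\cdot\|_{z,\gamma}\le2\|\cdot\|_{\mu,\gamma}$ and $\Delta_\mu(a_z^\star)\le\gamma/2$.

Given $W\succ0$ with $c(W)\le1$, let $\xi\sim\mathcal N(0,W^{-1})$ and put
$$w_k(z)=\mathbb E\|\xi\|^2_{z,2^k\varepsilon},\qquad\beta_k=\log\frac{9(1+k)^2}{\delta},\qquad N(z)=\sup_{k\ge0}\beta_kw_k(z).$$
The routine $\mathrm{Verify}(W,\delta)$ runs stages $n=d^2,4d^2,4^2d^2,\dots$. At each stage it calls $\mathrm{Estimate}(nW)$ twice, obtaining $z$ and $z'$. It stops and returns $a^\star_z$ if
$$n\ge108\,N(z)\quad\text{and}\quad\|z'-z\|_{z,\varepsilon}\le1/6.$$

The thresholds $\beta_k$ involve neither the number of arms, nor the dimension, nor the elapsed time. The risk is spread over accuracy levels instead of over stages, which avoids an iterated logarithm in Section 4.

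**Proposition 1.** $\mathrm{Verify}(W,\delta)$ is $(\varepsilon,\delta)$-PAC, and for every $\mu$,
$$\mathbb E_\mu[\tau]\ \lesssim\ d^2+N(\mu)\ \lesssim\ d^2+L_\delta\sum_{k\ge0}(1+k)\,w_k(\mu).\tag{3}$$

**Proposition 2.** If $\delta\le1/4$, every $(\varepsilon,\delta)$-PAC algorithm satisfies, for every $\mu$,
$$\mathbb E_\mu[\tau]\ge\log\frac1{4\delta}\cdot\max_{u\in\mathcal U}\|u\|^2_{\mu,2\varepsilon}.$$

The same seminorms therefore bound the complexity from both sides, including at irregular instances. The proofs are in Appendix C.

### 3.5 Sample complexity analysis

> **Algorithm 1** (inputs $\mathcal A,\varepsilon,\delta,\eta$)
>
> 1. Run the pilot. Compute $\hat H$ and $W$.
> 2. If $\operatorname{tr}\hat H>1/\eta$, return $\mathrm{Verify}(W,\delta)$.
> 3. Draw $M$ and set $\hat\mu=\mathrm{Estimate}((M+\eta I)/\varepsilon)$.
> 4. If $\Delta_\lambda(a^\star_{\hat\mu})\le\varepsilon$ for all $\lambda$ with $(\lambda-\hat\mu)^\top Q(\lambda-\hat\mu)\le2\varepsilon$, return $a^\star_{\hat\mu}$.
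> 5. Otherwise return $\mathrm{Verify}(W,\eta\delta)$.

**Theorem 2.** Algorithm 1 is $(\varepsilon,\delta)$-PAC. At every regular $\mu$ with $\operatorname{tr}H_\mu<1/\eta$,
$$\varepsilon\,\mathbb E_\mu[\tau]\le\Gamma(H_\mu,\delta)+\big(C_d(1+\operatorname{tr}H_\mu)\eta^{1/3}+o(1)\big)L_\delta$$
as $\varepsilon\to0$, uniformly in $\delta$. Moreover, for each $\delta$ one can let $\eta\to0$ with $\varepsilon$ so that the algorithm, run at accuracy $1/\lceil1/\varepsilon\rceil$, satisfies
$$\limsup_{\varepsilon\to0}\varepsilon\,\mathbb E_\mu[\tau]=\Gamma(H_\mu,\delta)\quad\text{for almost every }\mu.$$

The proof is in Appendix D.

## 4 Average sample complexity

Let $\pi$ be a continuous, compactly supported probability density. Let $\mathrm{OPT}_\varepsilon$ be the infimum of $\int\pi\,\mathbb E_\mu[\tau]\,d\mu$ over $(\varepsilon,\delta)$-PAC algorithms. These may use $\pi$, but must be correct at every $\mu$. The results of this section are proved in Appendices E and F.

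### 4.1 Arbitrary set of arms

Define the finite quantities
$$\Gamma^{\rm ac}=\int\pi(\mu)\,\Gamma(H_\mu,\delta)\,d\mu,\qquad\Gamma^{\rm s}=\int\pi(z)\,\Gamma(P(z),\delta)\,m_s(dz).$$

**Theorem 3.** There is a universal constant $C$ such that, for every $\mathcal A$, every $\pi$ and every $\delta\le1/8$,
$$\Gamma^{\rm ac}+\tfrac1{160}\Gamma^{\rm s}\le\liminf_{\varepsilon\to0}\varepsilon\,\mathrm{OPT}_\varepsilon\le\limsup_{\varepsilon\to0}\varepsilon\,\mathrm{OPT}_\varepsilon\le\Gamma^{\rm ac}+C\,\Gamma^{\rm s}.$$
Algorithm 1, which does not know $\pi$, achieves the upper bound as $\varepsilon\to0$ and then $\eta\to0$.

The link with Section 3.4 is that the squared seminorms average to the curvature, with dimension-free constants. Write $\psi^r(z)=\sup_{|x-z|\le r}\psi(x)$.

**Lemma 3.** Let $|u|=1$, and let $\psi\ge0$ be continuous with compact support.

(a) For all $p$ and $\gamma$, $\ \gamma\int_{\mathbb R}\|u\|^2_{p+tu,\gamma}\,dt\le6\kappa$.

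(b) $\liminf_{\gamma\to0}\gamma\int\psi(\mu)\|u\|^2_{\mu,\gamma}\,d\mu\ge\frac14\int\psi\,u^\top Pu\,dm$.

(c) Suppose $m$ is at most $K$ times Lebesgue measure outside a Borel set $E$. Then for all $r,\gamma>0$,
$$\int\psi(\mu)\big(\gamma\|u\|^2_{\mu,\gamma}-K\big)_+d\mu\le6\int_E\psi^r\,u^\top Pu\,dm+\frac{\sqrt{\kappa\gamma}}{r^{3/2}}\int\psi\,d\mu.$$

Part (a) has a non-asymptotic consequence. By the Kiefer–Wolfowitz theorem [22], there is $W_G\succ0$ with $c(W_G)\le1$ and $a^\top W_G^{-1}a\le d$ on $\mathcal A$.

**Corollary 1.** Let $\mu\sim\mathcal N(\mu_0,\varrho^2(dW_G)^{-1})$, so that each mean reward is perturbed with standard deviation at most $\varrho$. For all $\mathcal A,\mu_0,\varrho,\varepsilon,\delta$, the routine $\mathrm{Verify}(W_G,\delta)$ satisfies
$$\mathbb E[\tau]\lesssim d^2+\frac{d^2L_\delta}{\varrho\,\varepsilon}.$$

### 4.2 Finite set of arms

Suppose $\mathcal A$ is the vertex set of a polytope. Let $F_{ab}\subset(a-b)^\perp$ be the set of parameters whose optimal arms are exactly $a$ and $b$, and let $\phi_{ab}=\Phi((a-b)(a-b)^\top)$. The gradient of $h$ jumps by $a-b$ across $F_{ab}$. Hence $m$ is the sum over pairs of $|a-b|$ times the surface measure on $F_{ab}$.

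The exact constant comes from a one-dimensional testing problem of the kind studied in [23]. Let $X$ be a Brownian motion with drift $x$. A *$\delta$-test* is a possibly randomized stopping time $T$ together with a guess of the sign of $x$. For $x=\pm1$, it must stop almost surely and err with probability at most $\delta$. Let
$$\Lambda(\delta)=\inf_{\delta\text{-tests}}\int_{\mathbb R}\mathbb E_x[T]\,dx.$$

**Theorem 4.** For every $\delta<1/2$,
$$\lim_{\varepsilon\to0}\varepsilon\,\mathrm{OPT}_\varepsilon=\Lambda(\delta)\sum_{\{a,b\}}\frac{\phi_{ab}}{|a-b|}\int_{F_{ab}}\pi,$$
where the integrals are with respect to surface measure.

## 5 Example: the sphere and its caps

Let $\bar q_k$ be the greatest convex minorant of $q_k$ on $(0,1)$. In this section we keep the natural Euclidean coordinates.

**Proposition 3.** Let $d\ge2$, $\mu\ne0$ and $\theta\in(0,\pi/2]$. For the cap $\mathcal A=\{a:|a|\le1,\ a^\top\mu\ge|\mu|\cos\theta\}$,
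$$\Gamma(H_\mu,\delta)=\frac{(d-1)\,\bar q_{d-1}(\delta)}{2|\mu|\sin^2\theta}.$$
For the unit sphere, the same formula holds with $\sin\theta=1$.

On the sphere, $\Gamma\sim(d-1)\log(1/\delta)/|\mu|$ as $\delta\to0$, which gives the small-$\varepsilon$ constant in the rate of [3]. At fixed $\delta$, $\Gamma$ is of order $d^2/|\mu|$.

All the caps coincide near the best arm, yet their complexities differ by arbitrary factors. The conjecture of [3] thus needs one amendment. Local curvature determines what must be estimated, while the whole arm set determines the cost of estimating it.

## 6 Conclusion

The Hessian of the support function and the design cost determine the first-order sample complexity on any compact arm set, at any confidence level, at almost every instance. They also determine the average complexity up to universal constants.

Two questions remain open. We have not found the exact contribution of singular curvature beyond vertex sets of polytopes. We also make no claim of computational efficiency, either for (1) or for the stopping tests.

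## References

[1] M. Soare, A. Lazaric, R. Munos. Best-arm identification in linear bandits. NeurIPS, 2014.

[2] A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. COLT, 2016.

[3] Y. Jedra, A. Proutiere. Optimal best-arm identification in linear bandits. NeurIPS, 2020. arXiv:2006.16073.

[4] R. Degenne, P. Ménard, X. Shang, M. Valko. Gamification of pure exploration for linear bandits. ICML, 2020.

[5] R. Degenne, W. Koolen. Pure exploration with multiple correct answers. NeurIPS, 2019.

[6] M. Jourdan, R. Degenne. Choosing answers in ε-best-answer identification for linear bandits. ICML, 2022.

[7] R. Poiani, M. Bernasconi, A. Celli. Pure exploration with infinite answers. arXiv:2505.22473.

[8] S. Bhat, C. Amballa. Identifying near-optimal decisions in linear-in-parameter bandit models with continuous decision sets. UAI, 2022.

[9] J. Katz-Samuels, L. Jain, Z. Karnin, K. Jamieson. An empirical process approach to the union bound. NeurIPS, 2020.

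[10] A. Maiti, Y. Xu, K. Jamieson. On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663.

[11] A. Wagenmaker, M. Simchowitz, K. Jamieson. Task-optimal exploration in linear dynamical systems. ICML, 2021.

[12] Q. Yu, Y. Wang, B. Huang, Q. Lei, J. D. Lee. Sample complexity for quadratic bandits: Hessian dependent bounds and optimal algorithms. arXiv:2306.12383.

[13] J. Komiyama, K. Ariu, M. Kato, C. Qin. Rate-optimal Bayesian simple regret in best arm identification. arXiv:2111.09885.

[14] A. Russo, A. Pacchiano. The shape of sample complexity in Bayesian best-arm identification. arXiv:2612.24843.

[15] A. van der Vaart. *Asymptotic Statistics*, Chapter 8. Cambridge University Press, 1998.

[16] C. Stein, A. Wald. Sequential confidence intervals for the mean of a normal distribution with known variance. Ann. Math. Statist., 1947.

[17] Z. Karnin. Verification based solution for structured MAB problems. NeurIPS, 2016.

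[18] Z. Shen. $L^p$ estimates for Schrödinger operators with certain potentials. Ann. Inst. Fourier, 1995.

[19] L. Evans, R. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[20] G. Alberti. Rank one property for derivatives of functions with bounded variation. Proc. Roy. Soc. Edinburgh A, 1993.

[21] G. Elfving. Optimum allocation in linear regression theory. Ann. Math. Statist., 1952.

[22] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. Canad. J. Math., 1960.

[23] T. L. Lai. Nearly optimal sequential tests of composite hypotheses. Ann. Statist., 1988.

[24] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. Proc. AMS, 1955.

[25] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*, Chapter 5. Oxford University Press, 2013.

[26] E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR, 2016.

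## A Properties of $\Gamma$

We use two facts about a centered Gaussian vector $\xi$.

*Anderson's inequality* [24] states that $\mathbb P(\xi+z\in S)\le\mathbb P(\xi\in S)$ for every symmetric convex set $S$ and every $z$. In particular, decreasing the covariance increases $\mathbb P(\xi\in S)$.

*Gaussian concentration* [25] states that, for any seminorm,
$$\mathbb P(\|\xi\|>\mathbb E\|\xi\|+\varsigma t)\le e^{-t^2/2},\tag{4}$$
where $\varsigma^2$ is the largest variance of $f(\xi)$ over linear forms with $|f|\le\|\cdot\|$. Since $\varsigma^2\le\mathbb E\|\xi\|^2$ and $(1+t)^2\le3(1+t^2/2)$,
$$\mathbb P\big(\|\xi\|^2>3x\,\mathbb E\|\xi\|^2\big)\le e^{1-x}\qquad(x\ge1).\tag{5}$$

### A.1 Proof of Lemma 1

Parts (b), (c) and (e) are trivial for the zero matrix, which we exclude there.

**(a)** Homogeneity follows by scaling $M$, and convexity by mixing laws. Both monotonicity claims are immediate.

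**(b)** Given $M$, let $\lambda=\lambda_{\max}(HM^{-1})$ and $p=\mathbb P(\xi^\top H\xi>2\mid M)$. The variable $\xi^\top H\xi$ lies stochastically between $\lambda\chi^2_1$ and $\lambda\chi^2_d$. Thus $c(M)\ge\Phi_\infty/\lambda\ge\frac12\Phi_\infty q_1(p)$. The function $q_1$ is decreasing, and it is convex because the $\chi_1^2$ density decreases. Jensen's inequality gives the lower bound. For the upper bound, scale a near-minimizer in $\Phi_\infty$ so that $\lambda=2/q_d(\delta)$.

**(c)** Scale near-minimizers $M_1$ and $M_2$ in $\Phi$ and $\Phi_\infty$ so that $\operatorname{tr}(HM_1^{-1})=\frac12$ and $\lambda_{\max}(HM_2^{-1})=1/(4\log(1/\delta))$. By (4), $M_1+M_2$ is feasible. Also $\Phi_\infty\le\Phi\le c(I)\operatorname{tr}H$. This proves the upper bounds.

A nonnegative Gaussian quadratic form $Y$ satisfies $\mathbb EY^2\le3(\mathbb EY)^2$. The Paley–Zygmund inequality then gives $\mathbb P(Y>\mathbb EY/10)\ge1/4$. So if $\delta\le1/8$, a feasible $M$ has $\operatorname{tr}(HM^{-1})<20$ with probability at least $1/2$. On that event $c(M)\ge\Phi/20$.

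**(d)** Let $M$ be feasible for $(H,(1-2s)\delta)$. Put
$$M'=\frac M{1-\sqrt s}+\tfrac32d\sqrt s\,L_{s\delta}\,I,\qquad\xi\sim\mathcal N(0,M'^{-1}).$$
Anderson's inequality gives $\mathbb P(\xi^\top H\xi>2(1-\sqrt s))\le(1-2s)\delta$, and (5) gives $\mathbb P(s|\xi|^2>2\sqrt s)\le s\delta$. Hence $M'$ is feasible for $(H',(1-s)\delta)$, and
$$\Gamma(H',(1-s)\delta)\le(1+2\sqrt s)\,\Gamma(H,(1-2s)\delta)+\tfrac32d^2\sqrt s\,L_{s\delta}.$$
By convexity, $\Gamma(H,(1-2s)\delta)\le\Gamma(H,\delta)+4s\Gamma(H,\delta/2)$. We conclude using (c) and $L_{s\delta}\le L_sL_\delta$. In particular, $\Gamma$ is continuous in $H$.

**(e)** Let $t=\max_{u\in\mathcal U}u^\top v$. For $u\in\mathcal U$,
$$(u^\top v)^2\le(u^\top Mu)(v^\top M^{-1}v)\le c(M)\,v^\top M^{-1}v.$$
Conversely, the bipolar theorem gives $v=\sum_a\alpha_aa$ with $\sum_a|\alpha_a|\le t$. For $M=\sum_a|\alpha_a|aa^\top+sI$, Cauchy–Schwarz gives $v^\top M^{-1}v\le t$, while $c(M)\le t+sd$. Let $s\to0$. ∎

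### A.2 Proof of Proposition 3

Near $\mu$ we have $h=|\cdot|$. So $H_\mu=\Pi/|\mu|$, where $\Pi$ projects onto $\mu^\perp$.

Let $m_1,\dots,m_{d-1}$ be the eigenvalues of the compression of $M$ to $\mu^\perp$. Their sum is at most $c(M)\sin^2\theta$, and the covariance of $\Pi\xi$ dominates the inverse of this compression. Therefore $\mathbb P(\xi^\top H_\mu\xi\le2\mid M)$ is at most the standard Gaussian measure of an ellipsoid with squared semi-axes $2|\mu|m_i$.

By the AM–GM inequality, this ellipsoid has no more volume than the ball of squared radius $2|\mu|c(M)\sin^2\theta/(d-1)$. Centered balls maximize Gaussian measure at given volume. A conditional error probability $p$ thus requires
$$c(M)\ge\frac{(d-1)\,q_{d-1}(p)}{2|\mu|\sin^2\theta}.$$
Equality is approached by putting equal weights on the arms $\cos\theta\,\mu/|\mu|\pm\sin\theta\,u_i$, where $(u_i)$ is an orthonormal basis of $\mu^\perp$, and a vanishing weight on $\mu/|\mu|$. Optimizing over the law of $p$ replaces $q_{d-1}$ by $\bar q_{d-1}$. ∎

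## B Lower bound: proof of Theorem 1

Let $b>0$ bound $\operatorname{tr}H_\mu$ on $\{\psi>0\}$. Write $L=L_\delta$, fix $s\in(0,1/4)$, and set
$$R^2=3dL_s/s,\qquad K=2dbL_s,\qquad f(\mu)=\mathbb E_\mu\min(\varepsilon\tau/L,K).$$
Let $S_\varepsilon$ be the set of regular $\mu_0\in\{\psi>0\}$ such that
$$\big|\varepsilon^{-1}B_{\mu_0}(\sqrt\varepsilon x)-\tfrac12x^\top H_{\mu_0}x\big|\le s/2\quad\text{for all }|x|\le R.$$
This set does not depend on $\delta$, and the measure of $\{\psi>0\}\setminus S_\varepsilon$ tends to zero with $\varepsilon$. Fix $\mu_0\in S_\varepsilon$, and write $H=H_{\mu_0}$ and $\mu=\mu_0+\sqrt\varepsilon x$.

**Step 1: an arm is correct only on a translated ellipsoid.** Fix an arm $a$. On the ball $|x|\le R$, the function $\Delta_\mu(a)/\varepsilon$ is within $s/2$ of a quadratic polynomial $F$ with Hessian $H$. Since gaps are nonnegative, $F\ge-s/2$ there.

Let $z$ minimize $F$ on the ball. First-order optimality gives $F(x)\ge F(z)+\frac12(x-z)^\top H(x-z)$. Hence
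$$|x|\le R\ \text{ and }\ \Delta_\mu(a)\le\varepsilon\quad\Longrightarrow\quad(x-z)^\top H(x-z)\le2(1+s).$$

**Step 2: the algorithm yields a feasible matrix.** Draw $x\sim\mathcal N(0,(sL)^{-1}I)$. By (5), $\mathbb P(|x|>R)\le s\delta$.

The sampling and stopping rules contribute no factor depending on $x$ to the likelihood. So, given the full history, $x$ is Gaussian with precision
$$M=sLI+\varepsilon\sum_{t\le\tau}a_ta_t^\top,\qquad c(M)\le sdL+\varepsilon\tau.$$
Apply Step 1 to $\hat a$, and Anderson's inequality conditionally on the history. With $\xi\sim\mathcal N(0,M^{-1})$ given $M$,
$$1-(1+s)\delta\le\mathbb P\big(|x|\le R,\ \Delta_\mu(\hat a)\le\varepsilon\big)\le\mathbb P\big(\xi^\top H\xi\le2(1+s)\big).$$
Thus $(1+s)M$ is feasible for $(H,(1+s)\delta)$.

**Step 3: truncation.** By (5), the matrix $(KL/d)I$ is feasible for $(H,s\delta)$, and it costs at most $KL$. Substitute it for $(1+s)M$ whenever $\varepsilon\tau>KL$. With $\varsigma^2=\varepsilon/(sL)$, we obtain
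$$\Gamma(H,(1+2s)\delta)\le(1+s)L\big(sd+(f*\varphi_\varsigma)(\mu_0)\big).$$
By convexity, $\Gamma(H,\delta)\le\Gamma(H,(1+2s)\delta)+4s\Gamma(H,\delta/2)$. Lemma 1(c) now gives
$$(f*\varphi_\varsigma)(\mu_0)\ge\Gamma(H_{\mu_0},\delta)/L-C_d(1+b)s.\tag{6}$$

**Step 4: integration.** Since $0\le f\le K$,
$$\int\psi\,(f*\varphi_\varsigma)\le\int\psi f+K\|\psi*\varphi_\varsigma-\psi\|_{L^1}.$$
The last term vanishes uniformly in $\delta$, because $\varsigma^2\le\varepsilon/s$. Integrate (6) against $\psi$ over $S_\varepsilon$, and use $\Gamma/L\le4db$ on the rest of $\{\psi>0\}$. As $f\le\varepsilon\,\mathbb E_\mu[\tau]/L$ and $s$ is arbitrary, the first claim follows.

Suppose the second claim fails, and restrict to $\varepsilon=1/n$. Then there are $\beta>0$, $n_1$, and a bounded set $S$ of positive measure on which $H_\mu$ is bounded and $\varepsilon\,\mathbb E_\mu[\tau]\le\Gamma(H_\mu,\delta)-\beta$ for all $n\ge n_1$. This contradicts the first claim with $\psi=\mathbf 1_S$. ∎

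## C Stopping rule

### C.1 Proof of Lemma 2

Part (a) follows by comparing denominators. For (b), every arm satisfies
$$\Delta_z(a)\ge z^\top(a^\star_\mu-a)=\Delta_\mu(a)-(z-\mu)^\top(a-a^\star_\mu)\ge\tfrac23\Delta_\mu(a)-\tfrac13\gamma.$$
Taking $a=a^\star_z$ gives $\Delta_\mu(a_z^\star)\le\gamma/2$. Also $\Delta_z(a)\ge\frac34\Delta_z(a)\ge\frac12\Delta_\mu(a)-\frac14\gamma$. So each denominator in $\|\cdot\|_{z,\gamma}$ is at least half the corresponding one in $\|\cdot\|_{\mu,\gamma}$. ∎

### C.2 Proof of Proposition 1

Fix $\mu$ and let $n^\star=27\beta_0w_0(\mu)$. We show that early stages rarely stop and that late stages rarely err.

**Step 1: stages with $n<4^{-k}n^\star$.** Suppose the stage stops and $\|z'-\mu\|_{z,2^k\varepsilon}\le1/6$. Then $\|\mu-z\|_{z,2^k\varepsilon}\le1/3$. Lemma 2, with the roles of $z$ and $\mu$ exchanged, gives
$$w_0(\mu)\le4^kw_k(\mu)\le4^{k+1}w_k(z)\le\frac{4^{k+1}n}{108\beta_0}.$$
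This says $n^\star\le4^kn$, a contradiction. Stopping therefore forces
$$\|z'-\mu\|^2_{z,2^k\varepsilon}>1/36\ge3\beta_kw_k(z)/n.$$
Since $z'$ is independent of $z$, (5) bounds the probability of this event by $e^{1-\beta_k}$.

**Step 2: stages with $n\ge4^kn^\star$.** By Lemma 2(b), an error forces
$$\|z-\mu\|^2_{\mu,\varepsilon}>1/9\ge3\cdot4^k\beta_0\,w_0(\mu)/n.$$
As $4^k\beta_0\ge\beta_k$, this also has probability at most $e^{1-\beta_k}$.

**Step 3: total risk.** Number the stages below $n^\star$ by $k=0,1,\dots$ going backwards, and the other stages by $k=0,1,\dots$ going forwards. The error probability is at most
$$2\sum_{k\ge0}e^{1-\beta_k}\le2e\cdot1.65\,\delta/9<\delta.$$

**Step 4: duration.** Let $n\ge1200N(\mu)$, so that $w_0(\mu)/n\le1/2400$. By Markov's inequality, with probability at least $1-(9+288)/2400>7/8$,
$$\|z-\mu\|_{\mu,\varepsilon}\le1/3\quad\text{and}\quad\|z'-z\|_{\mu,\varepsilon}\le1/12.$$
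Lemma 2 then applies at all levels $2^k\varepsilon$. It gives $N(z)\le4N(\mu)$ and $\|z'-z\|_{z,\varepsilon}\le1/6$, so the stage stops.

A stage costs at most $6n$ pulls. These costs grow by a factor $4$ per stage, while the probability of continuing falls by a factor $8$. Hence $\mathbb E_\mu[\tau]\lesssim d^2+N(\mu)$. This is finite because $w_k(\mu)=O(4^{-k})$. Finally, $\beta_k\lesssim(1+k)L_\delta$. ∎

### C.3 Proof of Proposition 2

Let $u\in\mathcal U$ and $s>1/\|u\|_{\mu,2\varepsilon}$. By (2), every arm satisfies
$$\Delta_{\mu+su}(a)+\Delta_{\mu-su}(a)\ge h(\mu+su)+h(\mu-su)-2h(\mu)>2\varepsilon.$$
So for one of $\lambda=\mu\pm su$, the event $\{\Delta_\lambda(\hat a)\le\varepsilon\}$ has probability at most $1/2$ under $\mu$. Under $\lambda$ it has probability at least $1-\delta$.

The change-of-measure inequality [26] says that the expected log-likelihood ratio is at least the binary relative entropy between these two probabilities. Hence
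$$\tfrac12s^2\,\mathbb E_\mu[\tau]\ge\tfrac12\mathbb E_\mu\sum_{t\le\tau}\big((\mu-\lambda)^\top a_t\big)^2\ge\mathrm{kl}(\tfrac12,1-\delta)\ge\tfrac12\log\tfrac1{4\delta}.$$
Let $s$ decrease to $1/\|u\|_{\mu,2\varepsilon}$. ∎

## D Sample complexity: proof of Theorem 2

**Step 1: correctness.** Condition on the pilot. Line 2 errs with probability at most $\delta$. Otherwise write $\hat\mu=\mu+\sqrt\varepsilon x$. Feasibility and Anderson's inequality give $x^\top Qx\le2$ with probability at least $1-(1-\eta)\delta$. On that event $\mu$ lies in the tested ellipsoid, so line 4 cannot err. Line 5 adds at most $\eta\delta$.

Now fix a regular $\mu$ with $H=H_\mu$ and $\operatorname{tr}H<1/\eta$. The estimates in Steps 2–4 are uniform in $\delta$.

**Step 2: the pilot is consistent.** By dominated convergence, using $B_\mu(x)\le C_\mu|x|^2$, we have for every $g$
$$\hat H(\mu+\ell g)=\int D^2\varphi_1(g-x)\,\ell^{-2}B_\mu(\ell x)\,dx\longrightarrow H.\tag{7}$$
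This holds at any regular point. Hence, with probability $1-o(1)$, line 2 is skipped and $H+\frac\eta2I\preceq Q\preceq H+2\eta I$.

**Step 3: the ellipsoid test succeeds.** Since $\mathbb E|x|^2\le d/\eta$, it suffices to treat $x$ in a fixed bounded set. A point $\lambda=\mu+\sqrt\varepsilon x'$ of the ellipsoid has $|x'-x|^2\le2/\eta$.

The convex functions $G_\varepsilon(x)=B_\mu(\sqrt\varepsilon x)/\varepsilon$ converge locally uniformly to $\frac12x^\top Hx$. Their subgradients $p\in\partial G_\varepsilon(x)$ converge locally uniformly to $Hx$. Indeed, for unit vectors $v$ and any fixed $t>0$,
$$p^\top v\le\frac{G_\varepsilon(x+tv)-G_\varepsilon(x)}t\le v^\top Hx+\tfrac t2\operatorname{tr}H+o(1).$$
Take $p=(a^\star_{\hat\mu}-a^\star_\mu)/\sqrt\varepsilon$. Then
$$\Delta_\lambda(a^\star_{\hat\mu})/\varepsilon=G_\varepsilon(x')-G_\varepsilon(x)-p^\top(x'-x)=\tfrac12(x'-x)^\top H(x'-x)+o(1).$$
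On the event of Step 2 we have $Q\succeq(1+\eta^2/2)H$, so this is below $1$ for small $\varepsilon$. Thus Verify is called with probability $o(1)$.

**Step 4: cost.** The pilot costs $o(1/\varepsilon)$. Given the pilot, line 3 costs on average at most
$$\big(\Gamma(Q,(1-\eta)\delta)+(d+1)\eta\big)/\varepsilon+2d^2.$$
On the event of Step 2, apply Lemma 1(d) with $s=2\eta$. Outside that event, the cost of line 3 is still $O(L_\delta/\varepsilon)$, because it is reached only if $\operatorname{tr}\hat H\le1/\eta$.

By (2), $\|x\|^2_{\mu,\gamma}\le2C_\mu|x|^2/\gamma$. Since $W\succeq I/(2d)$, (3) bounds the conditional cost of Verify by $O(L_\delta/\varepsilon)$. Verify uses fresh samples, so its contribution is $o(1)L_\delta/\varepsilon$. This proves the first bound.

**Step 5: letting $\eta$ vanish.** Fix $\delta$ and take $\varepsilon=1/n$. For each $i\ge8$, apply Egorov's theorem with $\eta=1/i$ on $\{|\mu|\le i,\ \operatorname{tr}H_\mu<i\}$. It gives $n_i$ such that, outside a set of measure $2^{-i}$, the $o(1)$ term is at most $1/i$ for all $n\ge n_i$.

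Take $(n_i)$ increasing and use $\eta=1/i$ for $n_i\le n<n_{i+1}$. The Borel–Cantelli lemma gives $\limsup\varepsilon\,\mathbb E_\mu[\tau]\le\Gamma(H_\mu,\delta)$ almost everywhere. Theorem 1 gives equality. ∎

## E Average sample complexity

### E.1 Proof of Lemma 3

If $u^\top a$ is constant on $\mathcal A$, then both $\|u\|_{\mu,\gamma}$ and the measure $u^\top Pu\,m$ vanish. Assume otherwise.

For $p\in u^\perp$, identify $t$ with $p+tu$, and let the measure $\nu_p$ be the second derivative of $t\mapsto h(p+tu)$. Its mass is at most $\kappa$. By Fubini's theorem and integration by parts, $u^\top Pu\,m=\int_{u^\perp}\nu_p\,dp$.

Put $\rho(t)=1/\|u\|_{p+tu,\gamma}$. The second difference of $h$ at $t$ with step $s$ equals $\int(s-|t-z|)_+\,\nu_p(dz)$. By (2), $\rho(t)$ is the largest $s$ for which this integral is at most $\gamma$, and equality holds there.

The tent of radius $\rho(t)-|t-t'|$ at $t'$ lies below the tent of radius $\rho(t)$ at $t$. Hence $\rho$ is 1-Lipschitz. Moreover,
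$$\frac\gamma{\rho(t)^2}=\int k(t,z)\,\nu_p(dz),\qquad k(t,z)=\frac{(\rho(t)-|t-z|)_+}{\rho(t)^2},\qquad\int k(t,z)\,dz=1.\tag{8}$$

Fix $z$, and write $b=\rho(z)$ and $x=|t-z|$. Where $k>0$, we have $\rho(t)\ge\max(x,b-x)\ge b/2$ and $\rho(t)-x\le b$. So $k\le\min(2/b,b/x^2)$. For $x\le b/4$, we have $\rho(t)\in[3b/4,5b/4]$, so $k\ge8/(15b)$. Therefore
$$\int k(t,z)\,dt\le6,\qquad\int_{|t-z|\le\rho(z)/4}k(t,z)\,dt\ge\tfrac14.\tag{9}$$

**(a)** Integrate (8) in $t$ and use (9).

**(b)** For $z$ in the support of $\nu_p$, $\rho(z)\to0$ as $\gamma\to0$. By (9), $\liminf\int\psi(t)k(t,z)\,dt\ge\psi(z)/4$. Apply Fatou's lemma in $z$ and in $p$.

**(c)** For almost every $p$, the measure $\nu_p$ is at most $K$ times length outside $E$. This follows by testing the hypothesis on products of Borel subsets of $u^\perp$ with rational intervals. By (8),
$$\big(\gamma\rho(t)^{-2}-K\big)_+\le\int_Ek(t,z)\,\nu_p(dz).$$
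Where $\rho(t)\le r$, we have $\psi(t)k(t,z)\le\psi^r(z)k(t,z)$, and (9) gives the first term. Elsewhere,
$$\gamma\rho(t)^{-2}\le\min(\gamma/r^2,\kappa^2/\gamma)\le\sqrt{\kappa\gamma}\,r^{-3/2}.\qquad∎$$

### E.2 Proof of Corollary 1

Proposition 1 and Lemma 3 hold in any coordinates, so take $W_G=I/d$. Then $\kappa\le2$, $\mathbb E|\xi|^2=d^2$, and $\mu\sim\mathcal N(\mu_0,\varrho^2I)$.

Along any line, the conditional density of $\mu$ is at most $1/\varrho$. Lemma 3(a) gives $\mathbb E\,w_k(\mu)\le12d^2/(\varrho2^k\varepsilon)$. Substitute this in (3). ∎

### E.3 Proof of Theorem 3: lower bound

Take $\varepsilon\to0$ along a sequence attaining the lower limit, with near-optimal algorithms. We may assume the limit is finite. Along a subsequence, the measures $\varepsilon\,\pi(\mu)\mathbb E_\mu[\tau]\,d\mu$ converge weakly to a measure $\nu$ whose mass is this limit.

Let $S$ be a compact set of regular points on which $H_\mu$ is bounded. Theorem 1 with $\psi=\pi\mathbf 1_S$ and the portmanteau theorem give $\nu(S)\ge\int_S\pi\,\Gamma(H_\mu,\delta)\,d\mu$. By inner regularity,
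$$\nu\ge\pi\,\Gamma(H_\mu,\delta)\,d\mu.$$

Next, Proposition 2 and Lemma 3(b) with $\gamma=2\varepsilon$ give
$$\nu\ge\tfrac18\log\tfrac1{4\delta}\cdot\pi\,u^\top Pu\,m\qquad\text{for each }u\in\mathcal U.$$
The same bound then holds for the pointwise supremum over a countable dense subset of $\mathcal U$. By Alberti's theorem and Lemma 1(e), this supremum equals $\Phi(P)$ for $m_s$-almost every point.

Since $\log\frac1{4\delta}\ge L_\delta/5$ and $\Gamma\le4\Phi L_\delta$, we obtain
$$\nu\ge\tfrac1{160}\pi\,\Gamma(P,\delta)\,m_s.$$
The two lower bounds on $\nu$ are mutually singular measures, so they add. ∎

### E.4 Proof of Theorem 3: upper bound

Fix $\eta$ and put $K=1/\eta$. Since $H_{t\mu}=H_\mu/t$ for $t>0$, the set $\{\operatorname{tr}H_\mu=K\}$ meets each ray at most once, so it is null.

Let $E$ be the union of $\{\operatorname{tr}H_\mu>K\}$ and a null Borel set carrying $m_s$. Set
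$$e_K=\int_{\operatorname{tr}H_\mu>K}\pi\operatorname{tr}H_\mu\,d\mu,$$
which tends to zero as $K\to\infty$. Define $L(y)=L_\delta$ if $\operatorname{tr}\hat H(y)>K$, and $L(y)=L_{\eta\delta}$ otherwise.

**Step 1: the pilot detects large curvature.** For $m$-almost every $z\in E$ and every $g$, we have $L(z+\ell g)=L_\delta$ for small $\ell$. On the absolutely continuous part, this follows from (7).

On the singular part, $m(\{x:|x-z|\le\ell\})/\ell^d\to\infty$ for $m_s$-almost every $z$, by differentiation of measures [19, §1.6]. The trace of $\hat H(z+\ell g)$ is at least this ratio times $\min_{|x|\le1}\varphi_1(g-x)$, so it diverges.

**Step 2: the pilot finds the direction of curvature.** The matrix $\bar P(y)=\hat H(y)/\operatorname{tr}\hat H(y)$ is the mean of $P$ under the weights $\varphi_\ell(y-z)\,m(dz)$. A mean minimizes the squared Frobenius deviation. So for any bounded continuous matrix field $P'$,
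$$\iint\pi(y)\|\bar P(y)-P(z)\|_F^2\,\varphi_\ell(y-z)\,m(dz)\,dy\le\iint\pi(y)\|P'(y)-P(z)\|_F^2\,\varphi_\ell(y-z)\,m(dz)\,dy.$$
The right side tends to $\int\pi\|P'-P\|_F^2\,dm$, which can be made arbitrarily small. As $\pi$ is uniformly continuous,
$$\int\pi(z)\,\mathbb E\|\bar P(z+\ell g)-P(z)\|_F^2\,m(dz)\to0.$$

For every $M\succ0$, the matrix $M/(2c(M))+I/(2d)$ belongs to $\mathcal W$. Since $W(y)$ is optimal in $\mathcal W$ for $\bar P(y)$,
$$\operatorname{tr}\big(W(y)^{-1}P(z)\big)\le2\Phi(P(z))+C_d\|\bar P(y)-P(z)\|_F.\tag{10}$$

**Step 3: the cost of Verify.** Let $q(\mu,y)$ be the probability of calling Verify given the pilot, and let $\xi\sim\mathcal N(0,W(y)^{-1})$. By (3), $\varepsilon$ times the average cost of Verify is $\lesssim\varepsilon d^2+\sum_k(1+k)2^{-k}I_k$. Here, with $\gamma=2^k\varepsilon$,
$$I_k=\iint\pi(\mu)\varphi_\ell(y-\mu)\,q(\mu,y)L(y)\,\mathbb E\big[\gamma\|\xi\|^2_{\mu,\gamma}\big]\,d\mu\,dy.$$

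Split $\gamma\|\xi\|^2_{\mu,\gamma}\le K|\xi|^2+(\gamma\|\xi\|^2_{\mu,\gamma}-K|\xi|^2)_+$. In the second term, bound $q$ by $1$ and apply Lemma 3(c) with $u=\xi/|\xi|$, $\psi=\pi\,\varphi_\ell(y-\cdot)$ and $r=\varepsilon^{1/4}$. Using $\mathbb E|\xi|^2\le2d^2$, we get
$$I_k\le2d^2KJ_1+6J_2+O(2^{k/2}\varepsilon^{1/8}),$$
where
$$J_1=\iint\pi(\mu)\varphi_\ell(y-\mu)\,q(\mu,y)L(y)\,d\mu\,dy,$$
$$J_2=\int_E\pi^r(z)\int\varphi^r_\ell(y-z)\,L(y)\operatorname{tr}\big(W(y)^{-1}P(z)\big)\,dy\,m(dz).$$
The remainders contribute $O(\varepsilon^{1/8})$ after summation over $k$.

By Appendix D, Verify is called with probability $o(1)$ at regular points with $\operatorname{tr}H_\mu<K$. Together with Step 1 and dominated convergence, this gives $\limsup KJ_1\le L_\delta e_K$.

In $J_2$, the factor $L(y)\operatorname{tr}(W(y)^{-1}P(z))$ is bounded. Also $\pi^r\to\pi$ uniformly, and $\|\varphi_\ell^r-\varphi_\ell\|_{L^1}\to0$ because $r/\ell\to0$. We may therefore drop both superscripts at a cost of $o(1)$. Steps 1 and 2 then give
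$$\limsup J_2\le2L_\delta\int_E\pi\,\Phi(P)\,dm\le2L_\delta\int\pi\,\Phi(P)\,dm_s+2dL_\delta e_K.$$

For $P$ of rank one and $\delta\le1/8$, Lemma 1(b) and (e) give $L_\delta\Phi(P)\lesssim\Gamma(P,\delta)$. In the limit, Verify thus contributes at most $C\,\Gamma^{\rm s}+C_dL_\delta e_K$.

**Step 4: the remaining cost.** The quantity $\varepsilon$ times the expected cost of lines 1 and 3 is bounded uniformly in $\mu$. It obeys the bound of Theorem 2 when $\operatorname{tr}H_\mu<K$, and tends to zero when $\operatorname{tr}H_\mu>K$. By the reverse Fatou lemma, its contribution is at most
$$\Gamma^{\rm ac}+C_d\,\eta^{1/3}L_\delta\int\pi\,(1+\operatorname{tr}H_\mu)\,d\mu.$$
Letting $\eta\to0$ completes the proof. ∎

## F Finite set of arms: proof of Theorem 4

Three vertices of a polytope are never collinear. Hence the closed set $Z$ of parameters with at least three optimal arms lies in finitely many subspaces of codimension two, and $m(Z)=0$.

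**Step 1: large drifts are negligible.** For $A>0$, let $T'=\inf\{t>0:|X_t|\ge A(t^{2/5}+t)\}$. For $x=\pm1$, the ratio $|X_t|/(t^{2/5}+t)$ is almost surely bounded. So $\mathbb P_{\pm1}(T'<\infty)\to0$ as $A\to\infty$.

For $|x|\ge4A$ and $t\ge(4A/|x|)^{5/3}$, the event $T'>t$ forces $|X_t-xt|\ge|x|t/2$. Hence
$$\mathbb E_x[T']\le(4A/|x|)^{5/3}+16/x^2,$$
which is integrable at infinity.

Truncating $T'$ at a large fixed time shows that $\Lambda$ is finite. It is convex by mixing, hence continuous. Let $\Lambda_R$ be defined like $\Lambda$, with the integral restricted to $|x|\le R$. Replacing a test $T$ by $\min(T,T')$ gives, for $A=A(s)$ large,
$$\Lambda(\delta+s)\le\Lambda_R(\delta)+\int_{|x|>R}\mathbb E_x[T']\,dx.$$
Therefore $\Lambda_R(\delta)\to\Lambda(\delta)$ as $R\to\infty$.

**Step 2: lower bound.** Fix a pair, and write $v=a-b$ and $\phi=\phi_{ab}$. By Lemma 1(e), some $u\in\mathcal U$ has $u^\top v=\sqrt\phi$. Fix $s,R>0$ and a compact set $F'_{ab}\subset F_{ab}$. For $p\in F'_{ab}$, put
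$$\varepsilon'=(1+s)\varepsilon,\qquad\mu(x)=p+x\varepsilon'u/\sqrt\phi.$$
For small $\varepsilon$, the only $\varepsilon$-optimal arm is $a$ at $x=1$, and $b$ at $x=-1$.

The bandit $\mu(x)$ can be simulated from $X$. To pull $a_t$, let $\alpha=\varepsilon'u^\top a_t/\sqrt\phi$ and observe $X$ for a further time $\alpha^2$. Report $p^\top a_t$ plus the increment divided by $\alpha$. If $\alpha=0$, report $p^\top a_t$ plus independent noise.

A PAC algorithm thus yields a $\delta$-test with $T\le\tau\varepsilon'^2/\phi$. It follows that
$$\int_{-R}^R\mathbb E_{\mu(x)}[\tau]\,dx\ge\phi\,\Lambda_R(\delta)/\varepsilon'^2.$$
In these coordinates $d\mu=(\varepsilon'/|v|)\,dx\,dp$. The regions belonging to different pairs are disjoint for small $\varepsilon$. Hence
$$\liminf_{\varepsilon\to0}\varepsilon\,\mathrm{OPT}_\varepsilon\ge\frac{\Lambda_R(\delta)}{1+s}\sum_{\{a,b\}}\frac{\phi_{ab}}{|a-b|}\int_{F'_{ab}}\pi.$$
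Let $R\to\infty$, let $s\to0$, and let $F'_{ab}$ increase to $F_{ab}$.

**Step 3: a test valid for all $|x|\ge1$.** Fix a small $s>0$, and take a $(\delta-2s)$-test with $\int\mathbb E_x[T]\,dx\le\Lambda(\delta-2s)+s$. Truncate it to obtain a bounded $(\delta-s)$-test. Symmetrize it by applying it to $X$ or $-X$ according to a fair coin. Finally, replace its guess by the sign of $X_T$, with ties broken at random.

The likelihood ratio between $x=1$ and $x=-1$ is $e^{2X_T}$, so this guess minimizes the sum of the two error probabilities. By symmetry, each is at most $\delta-s$.

For $x\ge1$, the ratio $d\mathbb P_x/d\mathbb P_1=\exp((x-1)X_T-(x^2-1)T/2)$ is at most $1$ on $\{X_T\le0\}$. The case $x\le-1$ is symmetric. So the error probability is at most $\delta-s$ whenever $|x|\ge1$.

**Step 4: the algorithm.** Run the pilot of Section 3.3. Let $\mathcal C$ be the set of arms that are optimal for some parameter within $\sqrt\ell$ of $y$.

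- If $|\mathcal C|=1$, return that arm.
- If $\mathcal C=\{a,b\}$, choose between them with the test of Step 3, applied to $x=\mu^\top(a-b)/\varepsilon$.
- If $|\mathcal C|\ge3$, run $\mathrm{Verify}(I/d,\delta-s)$.

To run the test, choose $M$ with $v^\top M^{-1}v=1$ and $c(M)\le\phi+s$, and let $n=\varepsilon^{-1/2}$. Then $n\varepsilon\,v^\top\mathrm{Estimate}(nM)$ has the law of an increment of $X$ over time $n\varepsilon^2$. Independent Brownian bridges, whose law does not depend on $x$, fill in the path. The test therefore uses at most
$$(\phi+s+o(1))\,T/\varepsilon^2+O(\varepsilon^{-1/2})$$
pulls.

The event $|y-\mu|>\sqrt\ell$ has probability $o(\varepsilon^2)$, uniformly in $\mu$. The algorithm is thus PAC for small $\varepsilon$. Every branch has expected cost $O(\varepsilon^{-2})$, so this event can be ignored when computing the average.

**Step 5: its average cost.** For a pair $\{a,b\}$, write $\mu=p+x\varepsilon v/|v|^2$ with $p\in v^\perp$, so that $d\mu=(\varepsilon/|v|)\,dx\,dp$. For fixed $(p,x)$, the case $\mathcal C=\{a,b\}$ is eventually impossible unless both arms are optimal at $p$. By dominated convergence, the pair contributes at most
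$$\big(\Lambda(\delta-2s)+s\big)\,\frac{\phi_{ab}+s}{|a-b|}\int_{F_{ab}}\pi$$
to $\limsup\varepsilon\int\pi\,\mathbb E_\mu[\tau]\,d\mu$.

The parameters in the support of $\pi$ for which $|\mathcal C|\ge3$ is possible eventually lie in any given neighborhood of $Z\cap\operatorname{supp}\pi$. Let $\psi\ge0$ be continuous, compactly supported, and at least $\pi$ on that neighborhood. Apply (3) and Lemma 3(c) with $K=0$, $E=\mathbb R^d$ and $r=\varepsilon^{1/4}$. This branch contributes at most $C_dL_{\delta-s}\int\psi\,dm$, which can be made arbitrarily small because $m(Z)=0$.

Letting $s\to0$ completes the proof. ∎
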